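\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Trip}{\mathrm{Trip}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{The Price of D2D-Enabled Fog Learning: Near-Tight Communication Cost Bounds for Smooth Strongly Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-decentralized federated learning combines cheap device-to-device (D2D) communication inside subnets with expensive device-server (DS) communication. Chen, Wang and Brinton put a price on each and tune their gradient tracking method accordingly. We determine how low the total price can be made by any method. Our setting has $n$ smooth strongly convex losses with condition number $\kappa\ge8$, exact gradients, unrestricted dimension, and a known static undirected network. We treat their per-round prices when no subnet holds more than half of the clients, and per-link prices on every connected graph. If $P(b)$ is the mean price of reaching $b$ random clients, the minimax cost of relative accuracy $\varepsilon\le1/\kappa$ is $\max_{b\le n}\max\{1,\sqrt{\kappa/b}\}P(b)\ln(1/\varepsilon)$, up to factors polylogarithmic in $n$. The lower bound allows randomization, adaptive sampling, messages of any length, and any dimension-independent number of steps. The upper bound comes from an accelerated tracking method whose sampling rule ignores topology and prices. For $\kappa\ge n$ and equal planar torus subnets, we find the per-round-priced optimum up to constants: it falls only with the cube root of the D2D price, down to a floor. We also give a link-priced network on which polling random cohorts of a bounded number of sizes is polynomially suboptimal.
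\end{abstract}

\section{Introduction}
\noindent In federated learning (FL), $n$ clients jointly solve
\begin{equation}
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only client $i$ can evaluate the loss $f_i$. In a fog network, the messages that this requires differ widely in price. A transmission to a nearby device may cost far less than one to a distant server. The natural measure of a training method is then its total communication bill.

\subsection{Semi-Decentralized FL and Its Communication Cost}
\textit{Semi-decentralized FL} (SD-FL) \cite{lin,yemini} groups the clients into subnets. Clients use device-to-device (D2D) links inside a subnet, and a server reaches some of them through device-server (DS) links. Chen, Wang and Brinton \cite{chen} proposed SD-GT, a method for this architecture with one gradient tracking term per layer. They also priced both kinds of communication, and chose the sampling rates and the number of D2D rounds by a geometric program built from their convergence bound.

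Such a program optimizes one upper bound for one algorithm. It does not tell us what could be saved by acceleration, by adaptive sampling, or by a different timetable. Nor does it tell us how much cheap D2D communication is worth. This leads to our question:
\begin{center}
\textit{What is the least total price at which any protocol can train a model on a given network, and how should clients be sampled to attain it?}
\end{center}

We answer it for $L$-smooth, $\mu$-strongly convex losses with $\kappa=L/\mu\ge8$ and exact gradients. The network is static, undirected and known, and the dimension is unrestricted. Let $P(b)$ be the mean price of carrying a message from a central node to $b$ random clients. The answer is governed by
\begin{equation}
\Lambda=\max_{1\le b\le n}\ \max\Big\{1,\sqrt{\kappa/b}\Big\}\,P(b).
\label{eq:Lambda}
\end{equation}
The intuition is that a group holding a fraction $1/b$ of the clients can hide a problem with condition number $\kappa/b$. Every such group must therefore be heard from about $\sqrt{\kappa/b}$ times. One sampling rule nearly meets these requirements for all groups at once.

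\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item We introduce Multi-Scale Gradient Tracking (MS-GT), an accelerated method with $O(\log n)$ tracking terms, one for each cohort size (Sec.~\ref{sec:method}).

\item We prove that the minimax cost of accuracy $\varepsilon\le1/\kappa$ is $\Lambda\ln(1/\varepsilon)$ up to polylogarithmic factors in $n$. This holds for the prices of \cite{chen} if no subnet holds a majority of the clients, and for arbitrary link prices on any connected graph. The lower bound makes no span or message-length assumption. It only requires the number of steps to be bounded independently of $d$ (Sec.~\ref{sec:analysis}).

\item For $\kappa\ge n$ and at least two equal ring, torus or complete subnets, we find the optimal cost under the prices of \cite{chen} up to constants. At a fixed ratio $\delta\le1$ of D2D to DS prices, every timetable available to their co-optimization loses a factor $\Omega(\sqrt n)$ on these networks. On a link-priced pair of grids, polling uniform cohorts of only $M$ sizes costs $\Omega(n^{1/(4M)}\Lambda\ln(1/\varepsilon))$ (Sec.~\ref{sec:examples}).
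\end{itemize}

\section{Related Works}

\textbf{Cost-aware SD-FL.} The controllers in \cite{lin,chen}, and the adaptive controller in the journal version \cite{chenj}, tune a given algorithm using its convergence bound. Rodio et al.\ \cite{rodio} compare two ways of distributing the server model. Jiang et al.\ \cite{jiang} price different client selection strategies and give non-convex upper bounds for a star network. To our knowledge, the minimax total price on a given network has not been determined before.

\textbf{Lower bounds in distributed optimization.} Arjevani and Shamir \cite{arjevani} split Nesterov's chain \cite{nesterov} between two parties. Scaman et al.\ \cite{scaman} place the parties far apart, and obtain tight bounds on synchronous rounds for worst-case graphs. The finite-sum complexity, about $n+\sqrt{n\kappa}$ \cite{lan,woodworth}, corresponds to a star with equal prices. DADAO \cite{dadao} counts link activations, with a guarantee that is at least of order $n\sqrt\kappa\ln(1/\varepsilon)$ on every graph. Recent work studies running time under bandwidth limits \cite{tyurin} and rounds under capped participation \cite{wang}.

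Our hard instance uses the split chain of \cite{arjevani}, direct sums as in \cite{lan}, and random rotations with flat regions as in \cite{woodworth,graph}. What we add is a bound that holds for all groups of clients simultaneously, and its conversion into \eqref{eq:Lambda}. Passing from two-party bounds to network costs through cut constraints is an idea from communication complexity \cite{crr}. Our conversion also uses region growing \cite{leighton} and greedy trees on random terminals \cite{garg}.

\textbf{Variance reduction.} MS-GT combines three known ideas. These are the anchor momentum of Katyusha \cite{katyusha} in loopless form \cite{loopless}, the nested anchors of the non-convex method SNVRG \cite{snvrg}, and randomized multilevel corrections \cite{rhee}. Sec.~\ref{sec:examples} shows that methods with a single minibatch size plus full gradients cannot attain our bound.

\section{Proposed Method}
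\label{sec:method}
We first define the prices and the class of protocols (Sec.~\ref{sec:model}). We then describe MS-GT (Sec.~\ref{sec:learning}) and relate it to earlier methods (Sec.~\ref{sec:connection}).

\subsection{Network Model and Prices}
\label{sec:model}
There are $n\ge2$ clients. In an \textit{exchange} on a link, the two endpoints send each other a message. All prices are positive.

\textbf{Round pricing.} The clients form subnets $\mathcal C_1,\dots,\mathcal C_S$ of sizes $m_s$, each with a connected undirected D2D graph. A \textit{contact} is an exchange between the server and one client of $\mathcal C_s$, and costs $E_s/m_s$. A \textit{D2D round} is a simultaneous exchange on all links of $\mathcal C_s$, and costs $E_s^{D2D}$. These are the prices of \cite[Sec.~IV-C]{chen}, up to a factor of two for a pull followed by a push. The \textit{hub} $o$ is the server.

\textbf{Link pricing.} The network is any finite connected undirected graph containing the clients. Other nodes, such as a server, hold no data. Each exchange on link $e$ costs $c_e$. The hub $o$ is a node with the least mean distance to the clients, where $c_e$ is the length of $e$. In an SD-FL network with all $m_s\le n/2$ we take the server. It qualifies because moving from it to a client $v$ adds $\dist(o,v)$ for at least half of the clients, and saves at most that much for the others.

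\textbf{Protocols.} A protocol performs at most $Q$ operations. The bound $Q$ may depend on the network, $L$, $\mu$ and $\varepsilon$, but not on $d$. An operation is either a priced communication or a free \textit{query}, in which one client $i$ obtains $f_i(x)$ and $\nabla f_i(x)$ at a point of its choice. The list of operations, without their contents, is the \textit{schedule}.

Each query point, each message, and the output $\hat x$ of the hub is a measurable function of a shared random seed, the schedule, and what the acting node has received so far. Messages may have any length. The schedule may be any measurable function of the seed and of the losses themselves. This covers adaptive sampling, adaptive control, and signaling by silence.

A protocol is \textit{$\varepsilon$-accurate} if $\E\|\hat x-x^*\|^2\le\varepsilon\|x^*\|^2$ for all $d$ and all losses satisfying Assumption~\ref{as:loss} below, where $x^*$ minimizes $f$. Its \textit{cost} is the supremum over these instances of the expected total price. We write $\OPT(\varepsilon)$ for the infimum of the costs of $\varepsilon$-accurate protocols.

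\textbf{Polls.} A \textit{$b$-cohort} is a uniformly random set of $\min\{b,n\}$ clients. Let $P(b)$ be the expected least price of a schedule that carries a message from the hub to all members of a $b$-cohort. Under link pricing, this is the mean price of a Steiner tree.

The first arrivals of the message form a tree. Running the schedule backwards therefore delivers to the hub a sum of vectors held by the cohort, with one vector per message. A broadcast, followed by queries of the cohort and by this return, is a \textit{poll}. Its mean price is at most $2P(b)$.

The function $P$ is nondecreasing. An $Mb$-cohort is a union of $M$ (dependent) $b$-cohorts, so $P(Mb)\le MP(b)$ for integers $M\ge1$. With
\[
\Psi=\max_{1\le b\le n}P(b)/\sqrt b,
\]
we have $\Lambda=\max\{P(n),\sqrt\kappa\Psi\}$. If $\kappa\ge n$, then $\Lambda=\sqrt\kappa\Psi$.

\subsection{Learning Model}
\label{sec:learning}
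Let $D=\lceil\log_4\min\{n,\kappa\}\rceil$. Choose integers $b_k\ge4^k$ for $0\le k<D$; the default is $b_k=4^k$. The hub stores iterates $y,z$, anchors $w_1,\dots,w_D$ and tracking terms $\psi_1,\dots,\psi_D$. Other nodes keep no model state between polls.

\textbf{Tracking terms.} Write $w_0=x$ for the current query point. For $k<D$, a \textit{level-$k$ poll} draws a fresh $b_k$-cohort $I$ and returns
\[
G_k=\frac1{|I|}\sum_{i\in I}\big(\nabla f_i(w_k)-\nabla f_i(w_{k+1})\big).
\]
A level-$D$ poll asks all clients and returns $G_D=\nabla f(w_D)$. Every message holds at most two vectors. The term $\psi_k$ stores the result of an earlier level-$k$ poll at the current anchors. With independent $\chi_k\sim\mathrm{Bernoulli}(2^{-k})$, the hub forms
\begin{equation}
g=G_0+\sum_{k=1}^{D}\psi_k+\sum_{k=1}^{D-1}2^k\chi_k(G_k-\psi_k).
\label{eq:g}
\end{equation}
For $k\ge1$, the poll $G_k$ in \eqref{eq:g} is run only if $\chi_k=1$.

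\textbf{Parameters.} Put $s_k=2^k/b_k$ for $k<D$ and $s_D=0$. Set
\begin{gather*}
H=\sum_{k<D}\frac{4^k}{b_k},\quad
\lambda=\frac1{\sqrt{128\kappa(1+H)}},\quad
\theta=\lambda(1+H),\\
\tau_k=\frac{s_{k-1}+s_k}8\ \ (1\le k\le D),\quad
\tau_0=1-\theta-\sum_{k=1}^D\tau_k .
\end{gather*}
Since $H\le D$, $s_k\le2^{-k}$ and $1+D\le2^D\le2\sqrt\kappa$, we have
\begin{equation}
\lambda\le2^{-D-1},\quad \theta\le\tfrac12,\quad \tau_0\ge0,\quad
\sum_{k=1}^D2^k\tau_k\le\tfrac38H.
\label{eq:par}
\end{equation}

\begin{algorithm}[t]
{\footnotesize
\caption{\footnotesize MS-GT: Multi-Scale Gradient Tracking}
$y,z,w_1,\dots,w_D,\psi_1,\dots,\psi_{D-1}\gets0$, and $\psi_D\gets\nabla f(0)$\\
\For{$t\gets1,\dots,T$}{
$x\gets\theta z+\tau_0y+\sum_{k=1}^D\tau_kw_k$\\
form $g$ by \eqref{eq:g}\\
$z^+\gets(64L\theta z+\mu x-g)/(64L\theta+\mu)$\\
$y^+\gets x+\theta(z^+-z)$\\
draw $J\in\{0,\dots,D\}$ independently, with $\Pr(J\ge k)=2^{-k}$\\
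$w_k\gets y$ for $1\le k\le J$\\
$\psi_k\gets$ a fresh level-$k$ poll for $1\le k\le J$\\
$(y,z)\gets(y^+,z^+)$
}
\Return $y$
}
\end{algorithm}

\subsection{Connection with Existing Methods}
\label{sec:connection}
\textbf{Case 1: One anchor.} For $D=1$, \eqref{eq:g} is the SVRG estimator, and MS-GT is a form of loopless Katyusha \cite{loopless}.

\textbf{Case 2: No corrections.} Dropping the last sum in \eqref{eq:g} leaves a nested estimator as in SNVRG \cite{snvrg}. Its stored errors make it biased given the past. The corrections remove this bias at a constant-factor price, which permits the accelerated analysis below.

SD-GT \cite{chen} attaches its tracking terms to the layers of the network. MS-GT attaches them to cohort sizes, so with the default sizes the network affects only the routing of polls.

\section{Analysis and Optimization}
\label{sec:analysis}
We state the assumptions, prove the lower and upper bounds, and then tune the cohort sizes. Supporting lemmas are in the appendix. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

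\subsection{Assumptions}
\begin{assumption}\textbf{(Losses)}
\label{as:loss}
Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu\ge8$.
\end{assumption}
\begin{assumption}\textbf{(Subnet sizes, for round pricing only)}
\label{as:size}
Every subnet has $m_s\le n/2$.
\end{assumption}
As in \cite{chen}, no bound on data heterogeneity is assumed.

\subsection{Communication Cost Results}
Let $A,A'$ be disjoint nonempty sets of clients with $o\notin A$. A \textit{trip} is a query by a client of $A$, followed by a path from that client to $A'\cup\{o\}$ whose links carry exchanges at strictly increasing later times. Let $\Trip(A,A')$ be the largest number of trips in the schedule that occupy disjoint time intervals.

\begin{theorem}\textbf{(Simultaneous lower bound)}
\label{thm:trip}
Under Assumption~\ref{as:loss}, fix $0<\varepsilon\le1/4$ and an $\varepsilon$-accurate protocol. There is a finitely supported distribution over instances under which all such pairs $(A,A')$ satisfy
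\[
\E\,\Trip(A,A')\ge\max\{U\sqrt a,\ U'\},
\]
where $a=\min\{|A|,|A'|\}/n$ and
\[
U=\frac{\sqrt\kappa\,\ln(1/\varepsilon)}{23},\qquad
U'=\frac{\ln(1/\varepsilon)}{8\ln(n+2)}.
\]
\end{theorem}
\begin{proof}
Index the pairs by $j\in\mathcal P$, and define $\alpha_j>0$ by
\begin{equation}
2\cosh\alpha_j=2+8/(\kappa a_j).
\label{eq:alpha}
\end{equation}
Then $\alpha_j\le\sqrt{8/(\kappa a_j)}$ and $\alpha_j\le\ln(n+2)$. Each instance gives a vector $v\in\mathbb R^{\mathcal P}$ with $v_j=\alpha_j\E\,\Trip_j$. Since $8\sqrt8<23$, it suffices to find a convex combination of these vectors in the orthant $\{v:v_j\ge\frac18\ln\frac1\varepsilon\text{ for all }j\}$.

If there is none, a hyperplane separates their convex hull from the orthant. The orthant is unbounded in every positive coordinate direction, so the normal can be scaled to a probability vector $\omega$. Then $\langle\omega,v\rangle\le\frac18\ln\frac1\varepsilon$ for every instance, which contradicts Lemma~\ref{lem:weighted}.
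\end{proof}

\begin{theorem}\textbf{(Cost of MS-GT)}
\label{thm:alg}
Under Assumption~\ref{as:loss}, let $0<\varepsilon\le1/4$. With $T=\lceil\lambda^{-1}\ln(\kappa^2/\varepsilon)\rceil$, MS-GT is $\varepsilon$-accurate. Under either pricing, its cost is
\[
O\bigg(\sqrt{1+H}\,\Big(\Lambda+\sqrt\kappa\sum_{k<D}2^{-k}P(b_k)\Big)\ln\frac\kappa\varepsilon\bigg).
\]
\end{theorem}
\begin{proof}
Write $F(u)=\E f(u)-f(x^*)$ and $\gamma_k=\tau_k/(2^{-k}-\lambda)$ for $1\le k\le D$. By \eqref{eq:par}, $\sum_k\gamma_k\le H$. Consider
\[
\mathcal L=F(y)+\sum_{k=1}^D\gamma_kF(w_k)
+\theta\big(\tfrac\mu2+32L\theta\big)\E\|z-x^*\|^2 .
\]
The new anchors satisfy $F(w_k^+)=(1-2^{-k})F(w_k)+2^{-k}F(y)$. Combining this with Lemma~\ref{lem:descent} bounds the next value $\mathcal L^+$. In that bound, the coefficients of $F(y)$ and $F(w_k)$ are
\begin{align*}
\tau_0+\textstyle\sum_k2^{-k}\gamma_k&=1-\theta+\lambda\textstyle\sum_k\gamma_k\le1-\lambda,\\
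\tau_k+(1-2^{-k})\gamma_k&=(1-\lambda)\gamma_k .
\end{align*}
The coefficient of $\E\|z-x^*\|^2$ is $32L\theta^2$. It is at most $(1-\lambda)\theta(\mu/2+32L\theta)$ because $\lambda(1+64\kappa\theta)=\lambda+\frac12\le1$. Hence $\mathcal L^+\le(1-\lambda)\mathcal L$.

Initially, $2\mathcal L/\mu\le(1+H)(\kappa+1)\|x^*\|^2\le\kappa^2\|x^*\|^2$. At all times, $\E\|y-x^*\|^2\le2\mathcal L/\mu$. This proves accuracy.

Initialization costs at most $2P(n)$. An iteration has mean price at most $4\sum_{k<D}2^{-k}P(b_k)+2^{1-D}P(n)$. Finally,
\[
\sqrt\kappa\,2^{-D}P(n)\le\max\{1,\sqrt{\kappa/n}\}P(n)\le\Lambda .
\]
Multiplying the price per iteration by $T$ gives the claim.
\end{proof}

These two theorems yield our main result.

\begin{theorem}\textbf{(Minimax cost)}
\label{thm:main}
Let Assumption~\ref{as:loss} hold and $0<\varepsilon\le1/4$.

(i) Under either pricing, MS-GT with $b_k=4^k$ gives
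\[
\OPT(\varepsilon)=O\big(\Lambda\,(\log n)^{3/2}\ln(\kappa/\varepsilon)\big).
\]

(ii) Under link pricing, on every connected graph,
\[
\OPT(\varepsilon)=\Omega\Big(\Big(\sqrt\kappa\,\Psi+\frac{P(n)}{\log n}\Big)\ln\frac1\varepsilon\Big).
\]
In particular, $\OPT(\varepsilon)=\Omega(\Lambda\ln(1/\varepsilon))$ if $\kappa\ge n$.

(iii) Under round pricing and Assumption~\ref{as:size}, the bounds of (ii) hold after division by $\log n$.
\end{theorem}
\begin{proof}
(i) Apply Theorem~\ref{thm:alg} with $H=D=O(\log n)$ and $2^{-k}P(4^k)\le\Psi$.

For the other parts, fix an $\varepsilon$-accurate protocol. Let $\Gamma$ be its expected total price under the distribution of Theorem~\ref{thm:trip}. Its cost is at least $\Gamma$. Write $\nu(X)$ for the fraction of clients that lie in a node set $X$.

(ii) Let $h_e$ be the expected number of exchanges on $e$, so that $\Gamma=\sum_ec_eh_e$. Take a cut with clients on both sides, and let $X$ be the side without the hub. Let $A$ be the clients in $X$ and $A'$ the other clients. Every trip crosses the boundary $\partial X$, so
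\[
\sum_{e\in\partial X}h_e\ge\max\Big\{U\sqrt{\min\{\nu(X),1-\nu(X)\}},\ U'\Big\}.
\]
Lemma~\ref{lem:link}, applied to $h/U$, gives $\Gamma\ge U\Psi/390$.

For the second term we use a known fact \cite{gw}. If nonnegative link weights $h'$ total at least one on every cut separating a set of terminals, then some tree connects the terminals at price at most $2\sum_ec_eh'_e$. Thus a tree of price at most $2\Gamma/U'$ connects all clients. By the choice of the hub, its distance to the nearest client is at most the price of this tree. Hence $P(n)\le4\Gamma/U'$.

(iii) Let $h(X)$ be the expected number of contacts with clients in $X$, and $K_s$ the expected number of D2D rounds in $\mathcal C_s$. Take a nonempty $A\subseteq\mathcal C_s$, and let $A'$ be the clients outside $\mathcal C_s$. Assumption~\ref{as:size} gives $a=\nu(A)$.

Let $B(A,r)$ be the clients within $r$ D2D hops of $A$. Every trip contains a contact. The first one is with a client in $B(A,r)$, unless the trip has already used $r+1$ D2D rounds of $\mathcal C_s$. So for all integers $r\ge0$,
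\begin{equation}
h(B(A,r))+\frac{K_s}{r+1}\ge\max\{U\sqrt{\nu(A)},\ U'\}.
\label{eq:round}
\end{equation}
Divide $h$ and $K_s$ by $U/\sqrt b$. Since $\sqrt{b\nu}\ge\min\{1,b\nu\}$, Lemma~\ref{lem:round} gives $P(b)\le14(\log_2n)\sqrt b\,\Gamma/U$. Dividing by $U'$ instead gives $P(n)\le14(\log_2n)\Gamma/U'$.
\end{proof}

For $\varepsilon\le1/\kappa$ we have $\ln(\kappa/\varepsilon)\le2\ln(1/\varepsilon)$. The upper and lower bounds then differ by a polylogarithmic factor in $n$ alone, uniformly over topologies and prices.

\subsection{Co-Optimization in Closed Form}
Theorem~\ref{thm:main} limits the gain from any tuning of the default rule to polylogarithmic factors. The following choice often removes them.

\begin{corollary}
\label{cor:tune}
In the setting of Theorem~\ref{thm:alg}, put $p_k=2^{-k}P(4^k)$ and $\Sigma=\sum_{k<D}\sqrt{p_k}$. With $b_k=4^k\lceil\Sigma/\sqrt{p_k}\rceil$, the cost of MS-GT is $O\big((\Lambda+\sqrt\kappa\,\Sigma^2)\ln(\kappa/\varepsilon)\big)$.
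\end{corollary}
\begin{proof}
We have $H\le\sum_k\sqrt{p_k}/\Sigma=1$. Also $2^{-k}P(b_k)\le\lceil\Sigma/\sqrt{p_k}\rceil p_k\le2\Sigma\sqrt{p_k}$. Now apply Theorem~\ref{thm:alg}.
\end{proof}

If $p_k$ decays at a fixed geometric rate away from its maximum, then $\Sigma^2=O(\Psi)$. Under link pricing, with $\kappa\ge n$ and $\varepsilon\le1/\kappa$, MS-GT is then optimal up to a constant depending on that rate.

\section{Evaluation on Model Networks}
\label{sec:examples}
All results in this section are analytical. We assume throughout that Assumption~\ref{as:loss} holds, $\kappa\ge n$ and $\varepsilon\le1/\kappa$.

\subsection{The Value of Cheap D2D Rounds}
Take round pricing with $S\ge2$ subnets of $m$ clients each. As in \cite{chen}, let $\delta=E_s^{D2D}/E_s$, and assume $0<\delta\le1$. Normalize $E_s=m$, so that a contact costs $1$ and a D2D round costs $\delta m$.

\begin{corollary}\textbf{(Price laws)}
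\label{cor:law}
Let $\eta_0=q/(q+1)$ if each subnet is a $q$-dimensional discrete torus with equal sides, and $\eta_0=1$ if each is a complete graph. Then
\[
\OPT(\varepsilon)=\Theta\Big(\sqrt{\kappa\,(S+n\delta^{\eta_0})}\,\ln(1/\varepsilon)\Big),
\]
with constants depending only on $q$. The lower bound with $\eta_0=1$ holds for all subnet graphs.
\end{corollary}
\begin{proof}
\textit{Lower bound.} Write $h_s=h(\mathcal C_s)$. Taking $A=\mathcal C_s$ and $r\to\infty$ in \eqref{eq:round} gives $h_s\ge U/\sqrt S$, so $\Gamma\ge U\sqrt S$.

For tori, let $l=\lceil\delta^{-1/(q+1)}\rceil$. If $l>m^{1/q}$, then $n\delta^{\eta_0}<S$ and we are done. Otherwise average \eqref{eq:round}, with $r=l-1$, over all translates $A$ of a cube of side $l$. Since $|B(A,r)|\le(3l)^q$,
\[
(3l)^qh_s/m+K_s/l\ge U\sqrt{l^q/n}.
\]
Multiply by $m/l^q$, use $l^{-q-1}\le\delta$, and sum over $s$. This gives $3^q\Gamma\ge U\sqrt{n/l^q}\ge2^{-q/2}U\sqrt{n\delta^{\eta_0}}$.

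For arbitrary graphs, let $l=\lceil1/\delta\rceil$. If $l>m$, then $n\delta<S$. Otherwise average \eqref{eq:round}, with $r=0$, over all $l$-subsets of $\mathcal C_s$. We get $lh_s/m+K_s\ge U\sqrt{l/n}$, and hence $\Gamma\ge U\sqrt{n\delta/2}$.

\textit{Upper bound.} Direct contacts give $P(b)\le b$. In a torus, contact a lattice of clients with spacing $l'=\min\{\lceil\delta^{-1/(q+1)}\rceil,m^{1/q}\}$ and run $q(l'-1)$ D2D rounds. In a complete subnet, use one contact and one round. In both cases $P(n)=O(n')$, where $n'=S+n\delta^{\eta_0}$. Hence $P(b)=O(\min\{b,n'\})$, so $\Psi$ and $\Sigma^2$ are both $O(\sqrt{n'})$. Apply Corollary~\ref{cor:tune}.
\end{proof}

Until it reaches the floor $\sqrt{\kappa S}\ln(1/\varepsilon)$, the optimal cost thus scales as $\delta^{1/4}$ on rings and as $\delta^{1/3}$ on planar tori. No subnet topology does better than $\delta^{1/2}$.

Now consider the timetables over which \cite{chen} optimizes. Each global round has a local phase of queries and D2D rounds, followed by a phase of contacts without queries. Every subnet has at least one D2D round and one contact per global round.

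\begin{corollary}\textbf{(Two-phase timetables)}
\label{cor:fixed}
In the setting of Corollary~\ref{cor:law}, every $\varepsilon$-accurate protocol with such a timetable costs $\Omega((S+\delta n)\sqrt\kappa\ln(1/\varepsilon))$. For fixed $\delta$ and $q$, this is $\Omega(\sqrt n)\cdot\OPT(\varepsilon)$.
\end{corollary}
\begin{proof}
Let $A$ be the union of $\lfloor S/2\rfloor$ subnets and $A'$ the rest, so $a\ge1/3$. Each trip contains a contact, so disjoint trips start in different global rounds. By Theorem~\ref{thm:trip}, there are at least $U/\sqrt3$ global rounds in expectation. Each costs at least $S+\delta n$.
\end{proof}

\subsection{The Number of Cohort Sizes}
Take link pricing with two subnets, each a $\sqrt m\times\sqrt m$ grid, so $n=2m$. Every D2D link costs $1$. Every client has a DS link of price $\sqrt m$.

Call a protocol \textit{$M$-scale} if it consists of successive polls whose sizes come from a fixed set of $M$ values. Each size may be chosen adaptively, and a fresh uniform cohort is then drawn. Only cohort members make queries, as many as they wish, between the broadcast and the return. Minibatch SVRG and Katyusha with optimal routing are $2$-scale. MS-GT is $(D+1)$-scale.

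\begin{corollary}\textbf{(Many scales are needed)}
\label{cor:scales}
On this network $\Lambda=\Theta(\sqrt{\kappa n})$, so MS-GT costs $O(\sqrt{\kappa n}\,(\log n)^{3/2}\ln(1/\varepsilon))$. Every $\varepsilon$-accurate $M$-scale protocol costs
\[
\Omega\big(\sqrt{\kappa n}\;n^{1/(4M)}\ln(1/\varepsilon)\big).
\]
\end{corollary}
\begin{proof}
We first show that $P(b)=\Theta(\sqrt{nb})$ for $b\le n$. In each grid, take one DS link, one column, and every $\lceil\sqrt{m/b}\rceil$-th row. Join each cohort member to its nearest chosen row. The total price is $O(\sqrt{nb})$.

Conversely, let $r=\sqrt{n/(8b)}<\sqrt m$. A client has at most $4r^2$ other clients within distance $r$. So with probability at least $1/2$, a given cohort member is farther than $r$ from all other members and from the server. Doubling a tree gives a tour, so its price is at least half the sum of the nearest-neighbor distances of its terminals. Thus $P(b)\ge br/4$.

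Now let the allowed sizes be $n_1,\dots,n_M\in[1,n]$. A closed interval of length $\ln n$ cannot be covered by $M$ open intervals of length $(\ln n)/M$. So some $\zeta\in[1,n]$ has $|\ln(\zeta/n_l)|\ge(\ln n)/(2M)$ for all $l$. Take $|A|=\lceil n/(2\zeta)\rceil$, and let $A'$ be the other clients. Then $1/(2\zeta)\le a=|A|/n\le1/\zeta$.

Disjoint trips start in different polls, and the cohorts of those polls meet $A$. If $T_l$ is the expected number of polls of size $n_l$, Theorem~\ref{thm:trip} gives
\[
U\sqrt a\le\sum_lT_l\min\{1,n_la\}\le\frac{\sqrt{2a}}{n^{1/(4M)}}\sum_lT_l\sqrt{n_l}.
\]
The cost is at least $\sum_lT_lP(n_l)=\Omega(\sqrt n\sum_lT_l\sqrt{n_l})$.
\end{proof}

An $M$-scale protocol therefore needs $M=\Omega(\log n/\log\log n)$ to come within polylogarithmic factors of the optimum. The $O(\log n)$ scales of MS-GT are nearly the fewest possible in this class.

\section{Conclusion}
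\noindent For smooth strongly convex losses with exact gradients, we characterized the minimax communication cost up to logarithms through one quantity, the price of reaching a random cohort. This covers all link-priced undirected networks, and round-priced SD-FL without a majority subnet. It bounds what any refinement of the co-optimization in \cite{chen} can achieve in that setting. We leave open the remaining logarithmic factors on general networks, round pricing with a majority subnet, and directed or time-varying links.

\appendix

\subsection{Notation and the Hard Instance}
For Lemmas~\ref{lem:reg}--\ref{lem:weighted}, scale the losses so that $\mu=1$ and $L=\kappa$. Fix a probability vector $\omega$ on $\mathcal P$, an integer $N>2Q$, and $\eta\in(0,1)$. Let $\rho_j=e^{-\alpha_j}$ with $\alpha_j$ from \eqref{eq:alpha}. Define $\beta_j\ge0$ by $\beta_j^2\sum_{k=1}^N\rho_j^{2k}=\omega_j$, and note that $\beta_j\le n+2$.

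Take orthonormal vectors $u_{j,k}\in\mathbb R^d$ for $j\in\mathcal P$ and $1\le k\le N$. Define the affine \textit{terms}
\begin{align*}
\ell_{j,0}(x)&=\beta_j-\langle u_{j,1},x\rangle,\\
\ell_{j,k}(x)&=\langle u_{j,k}-u_{j,k+1},x\rangle\qquad(1\le k<N),\\
\ell_{j,N}(x)&=\sqrt{1-\rho_j}\,\langle u_{j,N},x\rangle .
\end{align*}
For $j=(A,A')$, select $a_jn$ clients of $A$ to \textit{own} the terms with even $k$, and $a_jn$ clients of $A'$ to own those with odd $k$. With $R(x)=\sqrt{1+\|x\|^2}$, set
\begin{equation}
f_i(x)=\|x\|^2+\frac\kappa8\sum_{(j,k)\text{ owned by }i}\big(|\ell_{j,k}(x)|-\eta R(x)\big)_+^2 .
\label{eq:hard}
\end{equation}
Different pairs use orthogonal directions, so a client can take part in all of its chains at full strength. Let
\[
x^\circ=\sum_{j,k}\beta_j\rho_j^ku_{j,k},\qquad\text{so that }\|x^\circ\|=1 .
\]
In these three lemmas, constants in $O(\eta)$ may depend on $n,\kappa,N$. They do not depend on $d$, $\omega$ or the vectors $u_{j,k}$.

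\subsection{Supporting Lemmas}

\begin{lemma}(Regularity lemma)
\label{lem:reg}
For small enough $\eta$, the losses \eqref{eq:hard} satisfy Assumption~\ref{as:loss}, and $\|x^*-x^\circ\|=O(\eta)$.
\end{lemma}
\begin{proof}
Each summand in \eqref{eq:hard} is the sum of $\zeta_+^2$ over the two smooth functions $\zeta=\pm\ell-\eta R$. At most one of the two is positive at any point. The function $\zeta_+^2$ has a locally Lipschitz gradient. Along any line with unit direction $v$, its second derivative is almost everywhere
\[
2\cdot\mathbf 1_{\zeta>0}\langle\nabla\zeta,v\rangle^2+2\zeta_+\,v^\top\nabla^2\zeta\,v .
\]
We have $\|\nabla R\|\le1$, $\|\nabla^2R\|\le1/R$ and $|\ell|\le(n+4)R$. So this equals $2\cdot\mathbf 1_{\zeta>0}\langle\nabla\ell,v\rangle^2+O(\eta)$, uniformly in $x$.

The vectors $\nabla\ell$ owned by one client are mutually orthogonal, with squared norms at most $2$. Hence the second derivative of $f_i$ along the line lies in $[2-O(\eta),\,2+\kappa/2+O(\eta)]$. For small $\eta$ this interval is contained in $[1,\kappa]$, which proves the first claim.

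At $\eta=0$ we have $f=\|x\|^2+\sum_j\frac{\kappa a_j}8\sum_k\ell_{j,k}^2$. Write $t_k=\langle u_{j,k},x\rangle$, $t_0=\beta_j$ and $t_{N+1}=\rho_jt_N$. The stationarity equations in block $j$ are
\[
t_{k-1}+t_{k+1}=\big(2+8/(\kappa a_j)\big)t_k\qquad(1\le k\le N).
\]
By \eqref{eq:alpha}, $x^\circ$ solves them. For $\eta>0$ it follows that $\|\nabla f(x^\circ)\|=O(\eta)$, and strong convexity gives the second claim.
\end{proof}

\begin{lemma}(Hiding lemma)
\label{lem:hide}
Let $(u_{j,k})$ be a uniformly random orthonormal system, independent of the seed. With probability tending to $1$ as $d\to\infty$,
\[
|\langle u_{j,k},\hat x\rangle|\le\tfrac\eta4\|\hat x\|
\quad\text{for all }j\text{ and all }k>2\,\Trip_j .
\]
\end{lemma}
\begin{proof}
First fix a schedule. Give every node $v$ counters $\sigma_{v,j}$, initially zero. In a communication, a node replaces each counter by the maximum of its own value and the senders' previous values. At a query, client $i$ increases $\sigma_{i,j}$ by one if it owns term $(j,\sigma_{i,j})$. The counters depend only on the schedule and never exceed $Q$. Call $u_{j,k}$ \textit{known} to $v$ if $k\le\sigma_{v,j}$.

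Run the protocol on this schedule with a modified oracle, extending its rules arbitrarily to inputs on which they are undefined. At a query by $i$, the oracle keeps in \eqref{eq:hard} only the terms with $k\le\sigma_{i,j}$, using the counters before the query. The answer involves only vectors that are known to $i$ after the query. By induction, everything a node has received is a function of the seed and the vectors known to it.

Let $x$ be a query point or the output in this run. Condition on the seed and on the vectors known to the acting node. Then $x$ is fixed, and each unknown $u_{j,k}$ is uniform on the unit sphere of a subspace of dimension at least $d-N|\mathcal P|$. Markov's inequality gives
\[
\Pr\big(|\langle u_{j,k},x\rangle|>\tfrac\eta4\|x\|\big)\le\frac{16}{\eta^2(d-N|\mathcal P|)} .
\]
The numbers of schedules, of points and of vectors are bounded independently of $d$. So with probability tending to $1$, none of these events occurs for any schedule.

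In that case, every omitted term has $|\ell_{j,k}(x)|\le\frac\eta2\|x\|<\eta R(x)$ at the query point $x$. Its summand vanishes near $x$, so the modified answer is the true answer. By induction, the true run coincides with the modified run for the schedule that actually occurs.

It remains to bound $\sigma=\sigma_{o,j}$ at the end, for $j=(A,A')$. Trace this value backwards. There are successive queries that create the values $1,\dots,\sigma$, the odd ones in $A$ and the even ones in $A'$. Each value travels through exchanges to the client making the next of these queries, and the last value travels to $o$. The odd values give $\lceil\sigma/2\rceil$ trips in disjoint time intervals. Hence $\sigma\le2\,\Trip_j$.
\end{proof}

\begin{lemma}(Weighted trip lemma)
\label{lem:weighted}
In the setting of Theorem~\ref{thm:trip}, for every probability vector $\omega$ on $\mathcal P$, some instance has $\sum_j\omega_j\alpha_j\E\,\Trip_j>\frac18\ln\frac1\varepsilon$.
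\end{lemma}
\begin{proof}
Choose $N>2Q$ with $\rho_j^{2N}\le\varepsilon/4$ for all $j$, and use the random instance of Lemma~\ref{lem:hide}. Let $\Pi$ project onto the span of the $u_{j,k}$ with $k>2\,\Trip_j$. Summing geometric series gives
\[
\|\Pi x^\circ\|^2\ge\sum_j\omega_je^{-4\alpha_j\Trip_j}-\varepsilon/4 .
\]
On the event of Lemma~\ref{lem:hide}, $\|\Pi\hat x\|\le O(\eta)\|\hat x\|$. Together with Lemma~\ref{lem:reg}, this gives
\[
\|\Pi x^\circ\|\le(1+O(\eta))\|\hat x-x^*\|+O(\eta).
\]
Off that event, $\|\Pi x^\circ\|\le1$. Accuracy gives $\E\|\hat x-x^*\|^2\le(1+O(\eta))\varepsilon$. Taking $\eta$ small and then $d$ large, we get $\E\|\Pi x^\circ\|^2\le3\varepsilon/2$.

Therefore $\E\sum_j\omega_je^{-4\alpha_j\Trip_j}<2\varepsilon\le\sqrt\varepsilon$. By Jensen's inequality, $4\sum_j\omega_j\alpha_j\E\,\Trip_j>\frac12\ln\frac1\varepsilon$. This expectation includes the random vectors, so the inequality holds for some fixed choice of them.
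\end{proof}

\begin{lemma}(Variance lemma)
\label{lem:var}
In any iteration of MS-GT, $g$ is unbiased for $\nabla f(x)$ given the current state. With $\mathcal B_k=f(w_k)-f(x)-\langle\nabla f(x),w_k-x\rangle$,
\[
\E\|g-\nabla f(x)\|^2\le64L\sum_{k=1}^D\tau_k\,\E\mathcal B_k .
\]
\end{lemma}
\begin{proof}
For $k<D$, let $\Delta_k=\nabla f(w_k)-\nabla f(w_{k+1})$, and let $V_k$ be the variance of $G_k$ given the state. The conditional mean of \eqref{eq:g} is $\sum_{k<D}\Delta_k+\nabla f(w_D)=\nabla f(x)$. Its random terms are conditionally independent, so its conditional variance is at most
\[
V_0+\sum_{k=1}^{D-1}2^k\big(V_k+\|\psi_k-\Delta_k\|^2\big).
\]

For $1\le k<D$, put $Z_k=\|\psi_k-\Delta_k\|^2-V_k$. Initially $Z_k=0$. If $J<k$, then $w_k$, $w_{k+1}$ and $\psi_k$ do not change, and neither does $Z_k$. If $J\ge k$, the new $Z_k$ has mean zero, because $\psi_k$ is a fresh poll at the new anchors. Since $J$ is independent of the state, $\E Z_k=0$ at all times. Hence $\E\|g-\nabla f(x)\|^2\le2\sum_{k<D}2^k\E V_k$.

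Convexity and smoothness of the $f_i$ give $\frac1n\sum_i\|\nabla f_i(w_k)-\nabla f_i(x)\|^2\le2L\mathcal B_k$. So $V_k\le4L(\mathcal B_k+\mathcal B_{k+1})/b_k$. This also holds if $b_k\ge n$, when $V_k=0$. Since $\mathcal B_0=0$, the total is at most $8L\sum_{k=1}^D(s_{k-1}+s_k)\E\mathcal B_k$.
\end{proof}

\begin{lemma}(Descent lemma)
\label{lem:descent}
In any iteration of MS-GT,
\begin{multline*}
F(y^+)+\theta\big(\tfrac\mu2+32L\theta\big)\E\|z^+-x^*\|^2\\
\le\tau_0F(y)+\sum_{k=1}^D\tau_kF(w_k)+32L\theta^2\E\|z-x^*\|^2 .
\end{multline*}
\end{lemma}
\begin{proof}
Let $\xi=g-\nabla f(x)$. Smoothness and Young's inequality give
\[
f(y^+)\le f(x)+\theta\langle g,z^+-z\rangle+32L\theta^2\|z^+-z\|^2+\frac{\|\xi\|^2}{64L}.
\]
The point $z^+$ minimizes $u\mapsto\langle g,u\rangle+\frac\mu2\|u-x\|^2+32L\theta\|u-z\|^2$, which is $(\mu+64L\theta)$-strongly convex. Comparing its values at $z^+$ and $x^*$ yields
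\begin{multline*}
f(y^+)+\theta\big(\tfrac\mu2+32L\theta\big)\|z^+-x^*\|^2\\
\le f(x)+\theta\langle g,x^*-z\rangle+\tfrac{\theta\mu}2\|x^*-x\|^2\\
+32L\theta^2\|z-x^*\|^2+\|\xi\|^2/(64L).
\end{multline*}
In expectation, we may replace $g$ by $\nabla f(x)$ in the inner product. The definition of $x$ gives
\[
\theta(x^*-z)=\theta(x^*-x)+\tau_0(y-x)+\sum_{k=1}^D\tau_k(w_k-x).
\]
By strong convexity, the first three terms on the right then total at most $\theta f(x^*)+\tau_0f(y)+\sum_k\tau_k(f(w_k)-\mathcal B_k)$. By Lemma~\ref{lem:var}, the $\mathcal B_k$ absorb $\E\|\xi\|^2/(64L)$. Subtracting $f(x^*)$ completes the proof.
\end{proof}

\begin{lemma}(Link pricing lemma)
\label{lem:link}
Suppose that $h_e\ge0$ and $\sum_{e\in\partial X}h_e\ge\sqrt{\min\{\nu(X),1-\nu(X)\}}$ for all node sets $X$. Let $\Gamma=\sum_ec_eh_e$. Then $P(b)\le390\sqrt b\,\Gamma$ for $1\le b\le n$.
\end{lemma}
\begin{proof}
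Let $X_v(r)$ be the closed ball of radius $r$ around node $v$, and $\nu_v(r)=\nu(X_v(r))$. Write $\E_i$ for the average over clients $i$. A link $e$ lies in $\partial X_i(r)$ only for $r$ in an interval of length at most $c_e$.

\textit{Step 1: a greedy tree.} Order the cohort at random. Join its first member to the hub, and each later member to the nearest earlier one. By the choice of the hub, the first path has mean price at most $\E_i\int_0^\infty(1-\nu_i(r))\,dr$.

Given that member $l+1$ is client $i$, all earlier members avoid $X_i(r)$ with probability at most $\zeta^l$. Here $\zeta=n(1-\nu)/(n-1)$ and $\nu=\nu_i(r)$. We have $\sum_{l=1}^{b-1}\zeta^l\le2(1-\nu)/\nu$. For $n\nu\ge2$ this follows from the geometric series, and for $n\nu=1$ it follows from $b\le n$. Hence
\begin{equation}
P(b)\le\E_i\int_0^\infty\min\Big\{b,\frac{3(1-\nu_i(r))}{\nu_i(r)}\Big\}\,dr .
\label{eq:greedy}
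\end{equation}

Let $r_i=\min\{r:\nu_i(r)>1/2\}$. For $r\ge r_i$, the integrand is at most $6(1-\nu_i(r))\le6\sum_{e\in\partial X_i(r)}h_e$. This range contributes at most $6\Gamma$. For the other range, define
\[
\varphi(t)=\min\{t,1/t\}^{1/4},\quad
\phi_1(\nu)=\frac{\varphi(b\nu)}{\sqrt\nu},\quad
\phi_2(\nu)=\frac{\varphi(b\nu)}\nu .
\]
Since $\min\{b,1/\nu\}\le\sqrt b\,\phi_1(\nu)$, \eqref{eq:greedy} gives
\[
P(b)\le3\sqrt b\,I_1+6\Gamma,\qquad
I_1=\E_i\int_0^{r_i}\phi_1(\nu_i(r))\,dr .
\]
It now suffices to prove $I_1/8\le I_2\le16\Gamma$, where
\[
I_2=\E_i\int_0^{r_i/2}\sqrt{\nu_i(r)}\ \phi_2(\nu_i(2r))\,dr .
\]

\textit{Step 2: $I_2\ge I_1/8$.} The function $\nu^{1/4}\phi_1(\nu)$ is nonincreasing. So for $\nu\le\nu'$,
\[
\sqrt\nu\,\phi_2(\nu')\ge\frac{\phi_1(\nu')^3}{\phi_1(\nu)^2}\ge\tfrac34\phi_1(\nu')-\tfrac14\phi_1(\nu).
\]
The last step uses $t^3-\frac34t+\frac14=(t-\frac12)^2(t+1)\ge0$ for $t\ge0$. Integrating with $\nu=\nu_i(r)$ and $\nu'=\nu_i(2r)$ gives $I_2\ge\frac38I_1-\frac14I_1$.

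\textit{Step 3: $I_2\le16\Gamma$.} For $r<r_i$, bound $\sqrt{\nu_i(r)}$ by $\sum_{e\in\partial X_i(r)}h_e$. If $v$ is the endpoint of such a link inside $X_i(r)$, then $X_i(2r)\supseteq X_v(\dist(v,i))$. As $\phi_2$ is decreasing,
\[
I_2\le\sum_ec_eh_e\sum_{v\in e}\E_i\,\phi_2\big(\nu_v(\dist(v,i))\big).
\]
The $l$-th nearest client $i$ to $v$ has $\nu_v(\dist(v,i))\ge l/n$. So each inner average is at most $\frac1n\sum_{l=1}^n\phi_2(l/n)\le\int_0^\infty\varphi(t)\,dt/t=8$.
\end{proof}

\begin{lemma}(Round pricing lemma)
\label{lem:round}
Let $1\le b\le n$, let $h$ be a nonnegative measure on the clients, and let $K_s\ge0$. Suppose that
\[
h(B(A,r))+K_s/(r+1)\ge\min\{1,b\,\nu(A)\}
\]
for all $s$, all $A\subseteq\mathcal C_s$ and all integers $r\ge0$. Then
\[
P(b)\le14(\log_2n)\sum_s\Big(\frac{E_s}{m_s}h(\mathcal C_s)+E_s^{D2D}K_s\Big).
\]
\end{lemma}
\begin{proof}
We treat each subnet separately and write $h_s=h(\mathcal C_s)$. Letting $r\to\infty$ gives $h_s\ge\min\{1,b\nu(\mathcal C_s)\}$. If $b\nu(\mathcal C_s)\le1$, contact the cohort members directly. This takes at most $h_s$ contacts on average.

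Otherwise $h_s\ge1$. Put $r=\lfloor2K_s\rfloor$, so that $K_s/(r+1)<1/2$. The hypothesis then gives
\begin{equation}
h(B(A,r))\le\tfrac12\ \Longrightarrow\ \nu(A)<1/b .
\label{eq:small}
\end{equation}
Let $\bar r=(2\lfloor\log_2n\rfloor+1)r$ and $Y=\{i\in\mathcal C_s:h(B(i,\bar r))<1/4\}$. Choose a maximal set of centers in $\mathcal C_s\setminus Y$ whose $\bar r$-balls are disjoint. There are at most $4h_s$ centers, and every client of $\mathcal C_s\setminus Y$ is within $2\bar r$ hops of one.

The server contacts these centers, and the subnet runs $2\bar r\le12K_s\log_2n$ D2D rounds. The server also contacts the cohort members in $Y$, whose mean number is $b\nu(Y)$. It remains to show that $b\nu(Y)\le10h_s$.

Start from $Y'=Y$. While $Y'$ is nonempty, pick $i\in Y'$ and the least integer $l\ge0$ with
\[
|Y'\cap B(i,2r(l+1))|\le2\,|Y'\cap B(i,2rl)| .
\]
Each smaller value of $l$ doubles the count, so $l\le\lfloor\log_2n\rfloor$. Call $Y'\cap B(i,2rl)$ a \textit{core}, and delete $B(i,2r(l+1))$ from $Y'$.

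The cores contain at least half of $Y$. They are more than $2r$ apart, so their $r$-neighborhoods are disjoint. Each neighborhood lies in $B(i,\bar r)$ for some $i\in Y$, and so has $h$-measure below $1/4$.

Group the cores greedily, closing a group once its neighborhoods have total measure at least $1/4$. There are at most $4h_s+1\le5h_s$ groups, and the $r$-neighborhood of each has measure below $1/2$. By \eqref{eq:small}, each group has $\nu<1/b$. Hence $\nu(Y)\le10h_s/b$.
\end{proof}

\end{document}
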